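# ROOT FINDING ON A LATTICE BELOW THE ROUNDING ERROR

Claude

*Autonomous unpublished manuscript*

## Foreword

A vector field in $\mathbb R^m$ can be observed only on a cubic lattice with step $\delta$, and a point where the field is small is wanted. For $L$-Lipschitz fields, Charamza's scheme guarantees a limiting residual of order $L\delta\sqrt m$. It is shown that every procedure guaranteeing a residual $o(L\delta\sqrt m)$ needs $2^{m-o(m)}$ observations. This holds even if the field is the gradient of a convex function, its root is a lattice point, and there is no noise.

For such gradients, and for estimates on the lattice, the best residual that $n$ observations guarantee is
$$L\delta\left(\tfrac12\sqrt m-(1+o(1))\sqrt{\tfrac12\ln n}\right).$$
Here $n$ is superpolynomial and subexponential in $m$, and the root lies in a known box with at most $\exp(m^{O(1)})$ lattice points. The upper bound comes from an intersection theorem lying between those of Helly and Doignon.

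## Contents

1. Introduction and motivation
2. Lower bound
3. Smooth convex case

Appendices 1–3, References

## 1. INTRODUCTION AND MOTIVATION

Our subject is the system
$$g(x)=0,\qquad g:\mathbb R^m\to\mathbb R^m, \qquad /1/$$
when $g$ can be observed, possibly with random errors, only on $\delta\mathbb Z^m$. The main example is the problem
$$\min_x f(x) \qquad /2/$$
with $f$ smooth and convex and $g=\nabla f$. We call $\|g(x)\|$ the residual of $x$.

For $m=1$, Mukerjee (1981) solved /1/ by repeated isotonic fitting. Other lattice procedures were studied by Dupač and Herkenrath (1984) and Dupač (1987). Charamza (1989, Theorem 3) proved a convergence theorem in every dimension. It applies to continuous fields with $\langle g(x),x-\theta^*\rangle>0$ away from the root $\theta^*$. If $g$ has a concave modulus of continuity $w$, his proof gives a limiting residual of order $\sqrt m\,w(\delta)$.

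The factor $\sqrt m$ does occur in his algorithm, which accepts any minimizer in $\theta$ of a weighted sum of the negative parts of $\langle g(x),x-\theta\rangle$. Take $\delta=1$, exact observations and $g(x)=x+(1,\dots,1)$. Then $\langle g(x),x\rangle=\sum x_i(x_i+1)\ge0$ on the whole lattice. So the algorithm may stay forever at the origin, whose residual is $\sqrt m$.

One could still hope that another algorithm removes the factor. The theorem assumes that the root is within $\delta$ of a point of a finite lattice, so exhaustive search reaches the residual $w(\delta)$. The question is how many observations an improvement costs.

In Chapter 2 we show that the cost is exponential. In Charamza's class, a residual of order $w(\delta\sqrt m)$ can be reached with a number of exact observations that does not depend on $m$. A sufficiently small constant multiple of it needs exponentially many.

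In Chapter 3 we locate the transition for problem /2/, when the gradient is $L$-Lipschitz and the minimizer and the estimate are lattice points. It lies at $L$ times the rounding error $\delta\sqrt m/2$. Under the restriction on the box given in the Foreword, the residual $L\delta(\sqrt m/2-a)$ costs
$$\exp\big((2+o(1))a^2\big) \qquad /3/$$
observations whenever $\sqrt{\ln m}\ll a\ll\sqrt m$.

The main work is the upper bound in /3/, which rests on a geometric theorem. For $a$ in the same range, suppose that every $\exp((2+o(1))a^2)$ members of a finite family of convex sets share an integer point. Then the whole family shares a point within $\sqrt m/2-a$ of $\mathbb Z^m$. The constant 2 is best possible.

The closest earlier results concern convex minimization under integrality constraints. Basu and Oertel (2017) and Basu, Jiang, Kerger and Molinaro (2023) show that the oracle complexity of that problem is $2^m$ up to polynomial and logarithmic factors. See Cheng et al. (2026) for a stochastic version. From this literature we take the ideas of hiding the solution at a vertex of a cube and of cutting through a centerpoint. In our problem the minimum is unconstrained, and the difficulty comes entirely from the restriction on the observation points. Without that restriction, polynomially many observations find an integer minimizer (Jiang, 2021).

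On the geometric side, the case $a=0$ follows from Helly's theorem, and the case $a=\sqrt m/2$ is the theorem of Doignon (1973). Their extensions are surveyed by Amenta, De Loera and Soberón (2015). Adiprasito et al. (2020) prove a Helly theorem with a distance error, and Barvinok (2014) approximates convex bodies coarsely by polytopes. Neither involves a lattice. We know of no earlier determination of the asymptotics /3/, in either its geometric or its algorithmic form.

## 2. LOWER BOUND

By rescaling we take $\delta=1$, and also $L=1$ in the Lipschitz case.

NOTATION:

1/ $m\ge2$ and $R\ge1$ are integers, and $\Lambda=\{-R,\dots,R\}^m$.

2/ Norms and distances are Euclidean. The letter $C$ denotes absolute constants.

3/ For $0\le\varepsilon\le\frac12$,
$$I(\varepsilon)=(\tfrac12+\varepsilon)\ln(1+2\varepsilon)+(\tfrac12-\varepsilon)\ln(1-2\varepsilon).$$
This function is continuous, $I(\frac12)=\ln2$, and $2\varepsilon^2\le I(\varepsilon)\le2\varepsilon^2+C\varepsilon^4$.

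4/ A *procedure with $n$ observations* selects at most $n$ points of $\mathbb Z^m$, adaptively and possibly at random. It learns $g$ at each of them and returns an estimate $\hat x\in\mathbb R^m$. Observations are exact, except in Remark 1 and Appendix 3. Computing time is not counted.

ASSUMPTIONS: We use two classes of fields. The procedure knows $R$ and $w$.

A1 There is a root $\theta^*\in[-R,R]^m$ with $\langle g(x),x-\theta^*\rangle>0$ for $x\ne\theta^*$. Moreover $\|g(x)-g(y)\|\le w(\|x-y\|)$, where $w$ is continuous, concave, nondecreasing and vanishes exactly at 0.

A2 The field $g$ is 1-Lipschitz and is the gradient of a convex function with a unique minimizer $\theta^*$, which belongs to $\Lambda$.

Assumption A2 implies A1 with $w(t)=t$.

\- - -

THEOREM 1: Let $0<b<a<\sqrt m/2$ and $\rho=\sqrt m/2-a$. There are $2^m$ fields satisfying A2, bounded in norm by $\rho$ and with roots in $\{0,1\}^m$, that have the following property. For every procedure with $n$ observations there is one of these fields for which, with probability at least $1-(n+1)e^{-mI(b/\sqrt m)}$, both of the following hold:

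a/ if $\hat x\in\mathbb Z^m$, then $\|g(\hat x)\|=\rho$;

b/ wherever $\hat x$ lies, $\|g(\hat x)\|\ge(a-b)\rho/\sqrt m$.

The construction and the proof are in Appendix 1. For $R\ge3$ these fields satisfy the assumptions of Charamza's Theorem 3 on the lattice $\Lambda$.

The choice $a=(\frac12-\gamma)\sqrt m$, $b=(\frac12-2\gamma)\sqrt m$ gives the following consequence.

COROLLARY 1: Let $0<\gamma<\frac14$. Suppose that a procedure with $n$ observations achieves $\|g(\hat x)\|<\gamma^2\sqrt m$ with probability at least $\frac12$ for every field satisfying A2. Then $n+1\ge\frac12e^{mI(1/2-2\gamma)}$. In particular, a residual $o(\sqrt m)$ needs at least $2^{m-o(m)}$ observations.

\- - -

For a general modulus, the right order is reached by a rounded form of the extragradient method of Korpelevich (1976). The final step moves towards a separating hyperplane, as in Solodov and Svaiter (1999).

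ALGORITHM 1

1/ Put $r=\sqrt m/2$ and $z=0$.

2/ Observe $y=g(x)$ at a lattice point $x$ nearest to $z$. If $\|y\|\le5w(5r)$, return $x$.

3/ Otherwise observe $y'=g(x')$ at a lattice point $x'$ nearest to $z-3ry/\|y\|$. Replace $z$ by $z-ry'/\|y'\|$ and go to step 2.

\- - -

THEOREM 2: Consider the fields satisfying A1.

a/ Algorithm 1 returns a point with residual at most $13w(\sqrt m)$ after at most $8R^2+1$ observations, which may lie outside $\Lambda$.

b/ If a procedure with $n$ observations achieves a residual below $w(\sqrt m)/32$ with probability at least $\frac12$ for every such field, then $n+1\ge\frac12e^{m/32}$.

PROOF: a/ Rounding moves a point by at most $r$. In step 3 we therefore have
$$\|z-x'\|\le4r,\qquad \|x-x'\|\le5r,\qquad \langle y,z-x'\rangle\ge2r\|y\|.$$
It follows that $\|y'-y\|<\|y\|/5$, so $y'\ne0$, and
$$\langle y',z-\theta^*\rangle\ge\langle y',z-x'\rangle\ge2r\|y\|-\tfrac45r\|y\|\ge r\|y'\|.$$
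Thus step 3 decreases $\|z-\theta^*\|^2$ by at least $r^2=m/4$. The initial value is at most $R^2m$, so step 3 is performed at most $4R^2$ times. By concavity, $5w(5r)\le13w(\sqrt m)$.

b/ Apply Theorem 1 with $a=\rho=\sqrt m/4$ and $b=\sqrt m/8$, and multiply the fields by $\lambda=w(2\rho)/(2\rho)$. Their modulus of continuity is then at most $\lambda\min(t,2\rho)\le w(t)$. The residual in Theorem 1 b/ becomes at least
$$\lambda\rho/8=w(\sqrt m/2)/16\ge w(\sqrt m)/32.$$
Finally, $I(\frac18)\ge\frac1{32}$.

\- - -

## 3. SMOOTH CONVEX CASE

This chapter shows that the exponent in Theorem 1 a/ is asymptotically exact at both ends of the range of $\rho$. Throughout, $0\le a\le\sqrt m/2$ and $\rho=\sqrt m/2-a$.

NOTATION:

1/ $Q(m,R,\rho)$ is the least $n$ for which some procedure with $n$ observations returns a lattice point of residual at most $\rho$, with probability at least $\frac12$, for every field satisfying A2.

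2/ $N(m,\rho)$ is the least $N$ with the following property. If every $N$ or fewer members of a finite family of convex sets in $\mathbb R^m$ have a common point in $\mathbb Z^m$, then all members have a common point $z$ with $\operatorname{dist}(z,\mathbb Z^m)\le\rho$.

Doignon's theorem states that $N(m,0)=2^m$. Hence $N(m,\rho)\le2^m$ for all $\rho$.

THEOREM 3: We have
$$2a^2\le mI\!\left(\frac a{\sqrt m}\right)\le\ln N(m,\rho)\le2a^2+C\left(\frac{a^3}{\sqrt m}+a\sqrt{\ln m}+\ln m\right). \qquad /4/$$
Moreover,
$$N(m,\rho)\le(m+1)2^{m-\lfloor4\rho^2\rfloor}. \qquad /5/$$

The proof is in Appendix 2. Inequality /5/ is an immediate consequence of known results. The upper bound in /4/ is the substantial part.

\- - -

ALGORITHM 2

1/ Put $V=\Lambda$ and $N=N(m,\rho)$.

2/ Find a point $z$ within distance $\rho$ of $\mathbb Z^m$ that belongs to the convex hull of every $U\subseteq V$ with $|U|>(1-1/N)|V|$. Observe $y=g(x)$ at a lattice point $x$ nearest to $z$.

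3/ If $\|y\|\le\rho$, return $x$. Otherwise replace $V$ by $\{\theta\in V:\langle y,x-\theta\rangle>\rho\|y\|\}$ and go to step 2.

\- - -

THEOREM 4: Under A2, Algorithm 2 is well defined and observes only points of $\Lambda$. It stops within the number of observations on the right of
$$\tfrac12e^{mI(a/\sqrt m)}-1\le Q(m,R,\rho)\le1+N(m,\rho)\,m\ln(2R+1). \qquad /6/$$
Both inequalities in /6/ hold.

PROOF: The complements in $V$ of any $N$ sets $U$ from step 2 have together fewer than $|V|$ elements. These sets therefore share a lattice point, and $z$ exists by the definition of $N$. Since $z\in[-R,R]^m$, we have $x\in\Lambda$.

A 1-Lipschitz gradient of a convex function satisfies
$$\langle g(x),x-\theta^*\rangle\ge\|g(x)\|^2 \qquad /7/$$
(Nesterov, 2004, Theorem 2.1.5). So step 3 never removes $\theta^*$.

On the other hand, $\langle y,x-z\rangle\le\rho\|y\|$, so $z$ is outside the convex hull of the new set $V$. By the choice of $z$, the size of $V$ has been multiplied by at most $1-1/N$. This can happen at most $N\ln|\Lambda|$ times, which proves the upper bound.

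The lower bound is trivial for $a=0$. Otherwise apply Theorem 1 a/ with parameters $b$ and $a'$, where $b<a'<a$. The residual $\sqrt m/2-a'$ exceeds $\rho$. A successful procedure must therefore have $(n+1)e^{-mI(b/\sqrt m)}\ge\frac12$. Let $b$ tend to $a$.

\- - -

Combining /4/, /5/ and /6/ gives the main result.

COROLLARY 2: Let $m\to\infty$, and let $a$ and $R$ depend on $m$, with $\ln R\le m^{O(1)}$. Write $Q=Q(m,R,\rho)$.

a/ $Q$ is bounded by a polynomial in $m$ if and only if $a=O(\sqrt{\ln m})$.

b/ If $a/\sqrt{\ln m}\to\infty$ and $a/\sqrt m\to0$, then $\ln Q=(2+o(1))a^2$.

c/ $Q=2^{m+o(m)}$ if and only if $\rho=o(\sqrt m)$.

The same three statements hold for $N(m,\rho)$.

\- - -

Suppose in addition that $\ln n/\ln m\to\infty$ and $\ln n=o(m)$. Apply b/ with $a=(1\pm\gamma)\sqrt{\frac12\ln n}$ for arbitrarily small $\gamma>0$. We find that, under A2, the best residual of a lattice estimate that $n$ observations guarantee with probability $\frac12$ is
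$$\tfrac12\sqrt m-(1+o(1))\sqrt{\tfrac12\ln n}. \qquad /8/$$

REMARK 1: Let the observations be $g(x)+e$, with independent centred errors satisfying $E\|e\|^2\le s^2$ for a known $s$. If $R$ and $s$ are bounded by a polynomial in $m$, then /8/ remains true. See Appendix 3.

REMARK 2: When $a/\sqrt m$ is a fixed number in $(0,\frac12)$, our bounds determine $\ln Q$ and $\ln N$ only up to a bounded factor. This factor tends to 1 at both ends of the interval. We have not decided whether $I$ is the exact exponent throughout.

## APPENDIX 1

The proof of Theorem 1 uses a standard tail estimate.

LEMMA 1: Let $\theta$ be uniform on $\{-\frac12,\frac12\}^m$, let $\|u\|=1$, and let $0<b<\sqrt m/2$. Then
$$P[\langle u,\theta\rangle>b]\le e^{-mI(b/\sqrt m)}.$$

PROOF: The function $t\mapsto\ln\cosh\sqrt t$ is concave. Hence for $\tau>0$
$$E\,e^{2\tau\sqrt m\langle u,\theta\rangle}=\prod_i\cosh(\tau\sqrt m\,u_i)\le(\cosh\tau)^m.$$
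Now use Markov's inequality and the identity $\sup_{\tau>0}(2\varepsilon\tau-\ln\cosh\tau)=I(\varepsilon)$.

\- - -

PROOF OF THEOREM 1: Move the origin to the centre of the unit cube. The lattice becomes $\Gamma=(\mathbb Z+\frac12)^m$, and all its points have norm at least $\sqrt m/2=a+\rho$.

Put $\eta=(a-b)\rho$. For $\theta\in\{-\frac12,\frac12\}^m$ define
$$f_\theta(x)=\max_{\|v\|\le\rho}\Big\{\langle v,x\rangle-\max\big(a\|v\|,\ \langle v,\theta\rangle+\eta\big)-\tfrac12\|v\|^2\Big\}. \qquad /L1/$$
This is the conjugate of a 1-strongly convex function. It is therefore convex with a 1-Lipschitz gradient $g_\theta$, and $g_\theta(x)$ is the unique maximizer in /L1/. In particular $\|g_\theta\|\le\rho$.

Consider the open ball $\|v\|<\eta/\sqrt m$, which lies inside the ball of radius $\rho$. Since $a+\|\theta\|<\sqrt m$, the expression in braces equals $\langle v,x-\theta\rangle-\eta-\frac12\|v\|^2$ there. By concavity,
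$$\|g_\theta(x)\|<\eta/\sqrt m\iff\|x-\theta\|<\eta/\sqrt m, \qquad /L2/$$
and in that case $g_\theta(x)=x-\theta$. Thus $\theta$ is the only root, and A2 holds.

Next let $x\in\Gamma$ satisfy $\langle x,\theta\rangle\le b\|x\|$. Since $\|x\|-a\ge\rho$, the expression in braces is at most
$$\|v\|(\|x\|-a)-\tfrac12\|v\|^2\le\rho(\|x\|-a)-\tfrac12\rho^2.$$
This value is attained at $v=\rho x/\|x\|$, because there $\langle v,\theta\rangle+\eta\le a\rho$. Hence
$$g_\theta(x)=\rho x/\|x\|. \qquad /L3/$$

Now take $\theta$ uniformly at random, and fix the internal randomness of the procedure. Run the procedure with the answers /L3/. This produces observation points and an estimate, at most $n+1$ points in all, which do not depend on $\theta$.

By Lemma 1, with probability at least $1-(n+1)e^{-mI(b/\sqrt m)}$ all these points satisfy $\langle x,\theta\rangle\le b\|x\|$. On this event the run with the field $g_\theta$ is the same run, and /L3/ gives a/. Furthermore,
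$$\|\hat x-\theta\|^2\ge\|\hat x\|^2-2b\|\hat x\|+m/4\ge m/4-b^2\ge\rho^2>\eta^2/m,$$
so /L2/ gives b/. Averaging over the internal randomness shows that the probability bound holds for at least one $\theta$.

\- - -

## APPENDIX 2

We prepare the proof of Theorem 3 by three lemmas. Put
$$\varphi(t)=\tfrac14-\operatorname{dist}(t,\mathbb Z)^2,\qquad \Phi(y)=\sum_i\varphi(y_i)=\tfrac m4-\operatorname{dist}(y,\mathbb Z^m)^2.$$
Note that $\varphi\ge0$.

LEMMA 2: Let $c\in\mathbb Z+\frac12$, $|t_0-c|\le\frac12$ and $0<k\le\frac12$. For every real $t$,
$$(1-k)\min(|t-c|,k)\le\varphi(t)+12k\int_0^1\varphi\big(t_0+\tau(t-t_0)\big)\,d\tau.$$

PROOF: Put $d=|t-c|$. If $d\le\frac12$, then $\varphi(t)=d(1-d)\ge(1-k)\min(d,k)$.

If $d>\frac12$, the closed interval between $t_0$ and $t$ contains an integer. It suffices to show that the mean of $\varphi$ over such an interval is at least $\frac1{12}$. We split the interval at the integer. By periodicity and symmetry we need only consider intervals $[0,h]$.

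For $h\le\frac12$ the mean is $\frac14-\frac{h^2}3\ge\frac16$. For $h\ge\frac12$ the integral is at least $\lfloor2h\rfloor/12\ge h/12$.

\- - -

The next lemma is the central step. It moves a point towards the lattice by conditioning on weakly informative signs. Conditioning a measure on noisy observations is the device of stochastic localization; see El Alaoui and Montanari (2022).

LEMMA 3: Let $0<\varepsilon\le\frac18$, and put
$$t=mI(\varepsilon)+8\varepsilon\sqrt{m\ln m},\qquad \alpha=m^{-5}e^{-t}. \qquad /L4/$$
Let $K$ be a compact convex set with an interior point $z$. Let $\mu$ be a probability measure on $\mathbb Z^m\cap\big(z+2m^2(K-z)\big)$. If $\mu(H)\le\alpha$ for every closed half-space $H$ disjoint from $K$, then
$$\max_K\Phi\ge(\varepsilon-39\varepsilon^2)m-1.$$

PROOF: Choose $c_i\in\mathbb Z+\frac12$ with $|z_i-c_i|\le\frac12$. Let $\theta$ have the law $\mu$. Let $\xi_1,\dots,\xi_m$ be signs, independent of each other and of $\theta$, with $P[\xi_i=1]=\frac12+\varepsilon$. Define
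$$\sigma_i=\xi_i\operatorname{sign}(\theta_i-c_i),\qquad M=E[\theta\mid\sigma].$$

1/ *Every coordinate of $M$ keeps away from $c_i$ on average.* Let $\mathcal F_i$ be generated by the $\sigma_j$ with $j\ne i$. The sign $\xi_i$ is independent of $\theta$ and $\mathcal F_i$ jointly. Also $|\theta_i-c_i|\ge\frac12$, because $\theta_i$ is an integer. Therefore
$$E\big[|M_i-c_i|\,\big|\,\mathcal F_i\big]\ge E\big[\sigma_i(\theta_i-c_i)\,\big|\,\mathcal F_i\big]=2\varepsilon\,E\big[|\theta_i-c_i|\,\big|\,\mathcal F_i\big]\ge\varepsilon.$$

Given $\mathcal F_i$, the variable $|M_i-c_i|$ is a function of $\sigma_i$. Each value of $\sigma_i$ has conditional probability at least $\frac12-\varepsilon\ge\frac13$. If neither value of the function exceeds $3\varepsilon$, truncation at $3\varepsilon$ changes nothing. If one of them does, it alone contributes at least $\varepsilon$ after truncation. Hence
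$$E\min(|M_i-c_i|,3\varepsilon)\ge\varepsilon. \qquad /L5/$$

2/ *The point $M$ is almost in $K$.* Let $P_K$ be the compact set of all $u$ such that $\langle u,y-z\rangle\le1$ for every $y\in K$. Put
$$p(y)=\max_{u\in P_K}\langle u,y-z\rangle.$$
Then $K=\{p\le1\}$ and $p(\theta)\le2m^2$.

For each value of $\sigma$ choose $u_\sigma\in P_K$ attaining $p(M)$, and put $H_\sigma=\{y:\langle u_\sigma,y-z\rangle>1\}$. This set is empty or is an increasing union of closed half-spaces disjoint from $K$. So $\mu(H_\sigma)\le\alpha$.

With respect to the product of $\mu$ and the uniform law on signs, the pair $(\theta,\sigma)$ has the density $W=\prod_i(1+2\varepsilon\xi_i)$. Under the actual law, $\ln W$ is a sum of $m$ independent terms. Each has mean $I(\varepsilon)$ and range of length $\ln\frac{1+2\varepsilon}{1-2\varepsilon}\le5\varepsilon$. Hoeffding's inequality gives
$$P[W>e^t]\le m^{-128/25}\le m^{-5}.$$
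Consequently
$$P[\theta\in H_\sigma]\le m^{-5}+e^t\alpha=2m^{-5}.$$
Put $\Delta=(p(M)-1)^+$. By Jensen's inequality,
$$E\Delta\le E\big(\langle u_\sigma,\theta-z\rangle-1\big)^+\le2m^2\,P[\theta\in H_\sigma]\le4m^{-3}\le1/m. \qquad /L6/$$

3/ *Return to $K$.* The point $Y=z+(M-z)/(1+\Delta)$ belongs to $K$, and $M-Y=\Delta(Y-z)$. We claim that
$$\min(|M_i-c_i|,3\varepsilon)\le\min(|Y_i-c_i|,3\varepsilon)+\Delta.$$
If $|Y_i-c_i|>\frac12$, the minimum on the right is $3\varepsilon$ and the claim is clear. Otherwise $|Y_i-z_i|\le1$, so $|M_i-Y_i|\le\Delta$ and the claim again holds. With /L5/ and /L6/ this yields
$$\sum_iE\min(|Y_i-c_i|,3\varepsilon)\ge\varepsilon m-1.$$

Apply Lemma 2 to $z_i$ and $Y_i$ with $k=3\varepsilon$, sum over $i$, and take expectations. The whole segment from $z$ to $Y$ lies in $K$, so
$$(1-3\varepsilon)(\varepsilon m-1)\le(1+36\varepsilon)\max_K\Phi.$$
The assertion follows, since $1-39\varepsilon\le\frac{1-3\varepsilon}{1+36\varepsilon}\le1$.

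\- - -

We pass from measures to a finite cover by linear programming duality and a net, in the manner of Alon and Kleitman (1992). Two classical results are needed.

- John (1948): for every compact convex $K\subset\mathbb R^m$ with nonempty interior there are a point $z$ and an invertible matrix $A$ with $z+AB\subseteq K\subseteq z+mAB$. Here $B$ is the unit ball.
- Haussler and Welzl (1987): let a family of subsets of a finite probability space have Vapnik–Chervonenkis dimension at most $d$, where $d\ge2$, and let $0<\alpha<1$. Then some set of at most $C(d/\alpha)\ln(d/\alpha)$ points meets every member of probability at least $\alpha$.

LEMMA 4: Suppose that $\varepsilon_0=a/\sqrt m+1/m\le\frac1{200}$. There is an integer $J=J(m,a)\ge2$ with
$$\ln J\le2a^2+C\big(a^3/\sqrt m+a\sqrt{\ln m}+\ln m\big)$$
and the following property. If $K$ is compact and convex with nonempty interior, and $\operatorname{dist}(K,\mathbb Z^m)>\rho$, then $\mathbb Z^m$ is covered by at most $J$ closed half-spaces disjoint from $K$.

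PROOF: Put $\varepsilon=\varepsilon_0(1+200\varepsilon_0)\le2\varepsilon_0$, and define $\alpha$ by /L4/. Then $\varepsilon-39\varepsilon^2\ge\varepsilon_0$, and therefore
$$\max_K\Phi<\tfrac m4-\rho^2\le a\sqrt m\le(\varepsilon-39\varepsilon^2)m-1. \qquad /L7/$$

Take $z$ and $A$ from John's theorem. The $2m$ half-spaces $\{y:\pm(A^{-1}(y-z))_i\ge2m\}$ are disjoint from $K$. The lattice points that they leave uncovered form a finite set
$$T\subset z+2m^{3/2}AB\subseteq z+2m^2(K-z).$$
We may suppose that $T$ is nonempty.

By Lemma 3 and /L7/, every probability measure on $T$ gives mass greater than $\alpha$ to some closed half-space disjoint from $K$. Such half-spaces have finitely many traces on $T$, and we keep one half-space for each trace. By the minimax theorem there is a probability measure on these half-spaces under which every $\theta\in T$ is covered with probability at least $\alpha$.

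Represent the half-space $\{y:\langle u,y\rangle\ge h\}$ by $(u,h)\in\mathbb R^{m+1}$. The half-spaces containing a given $\theta$ are described by one homogeneous linear inequality in $(u,h)$. As $\theta$ varies, these sets have Vapnik–Chervonenkis dimension at most $m+1$. By the theorem of Haussler and Welzl, at most $C(m/\alpha)\ln(m/\alpha)$ half-spaces cover $T$.

It remains to estimate $\alpha$. We have $m\varepsilon_0^2\le a^2+2$ and $\varepsilon\sqrt m\le2(a+1)$. Also
$$mI(\varepsilon)\le2m\varepsilon_0^2+Cm\varepsilon_0^3\le2a^2+C(1+a^3/\sqrt m).$$
Thus $\ln(1/\alpha)$ obeys the bound claimed for $\ln J$. In particular it is at most $Cm$. The other factors and the first $2m$ half-spaces therefore add at most $C\ln m$ to the logarithm of the total number.

\- - -

PROOF OF THEOREM 3:

*Upper bound in /4/.* If $\varepsilon_0>\frac1{200}$, then $m<400$ or $a>\sqrt m/400$. In both cases the bound follows from $N(m,\rho)\le2^m$, with $C$ large enough.

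Otherwise take $J$ from Lemma 4. We show that $N(m,\rho)\le mJ$. Consider a finite family of convex sets in which every $mJ$ or fewer members share a lattice point. Select one such point for each of these subfamilies. Replace every member by the convex hull of the selected points that it contains. The hypothesis is preserved, the sets only shrink, and they are now compact. Since $mJ\ge m+1$, their intersection $K_0$ is nonempty by Helly's theorem.

Suppose that $\operatorname{dist}(K_0,\mathbb Z^m)>\rho$. Apply Lemma 4 to a small closed neighbourhood of $K_0$. We obtain at most $J$ half-spaces that cover $\mathbb Z^m$ and miss $K_0$.

For each of them, apply Helly's theorem to the family with this half-space added. It gives at most $m$ members whose intersection misses the half-space. Altogether we have at most $mJ$ members without a common lattice point. This is a contradiction.

*Lower bound in /4/.* The case $a=0$ is trivial, so let $0<b<a$. We use the shifted lattice $\Gamma$ of Appendix 1. Choose finitely many unit vectors $u$ so densely that the intersection of the half-spaces $\{y:\langle u,y\rangle\le b\}$ lies in the open ball of radius $a$. Every point of this intersection is farther than $\rho$ from $\Gamma$.

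By Lemma 1, any fewer than $e^{mI(b/\sqrt m)}$ of the half-spaces share a point of $\{-\frac12,\frac12\}^m$. Hence $N(m,\rho)\ge e^{mI(b/\sqrt m)}$. Let $b$ tend to $a$.

*Inequality /5/.* Put $k=\lfloor4\rho^2\rfloor$. If every $(k+1)2^{m-k}$ or fewer members of a finite family of convex sets share a point of $\mathbb Z^{m-k}\times\mathbb R^k$, then all members do (Hoffman, 1979; Averkov and Weismantel, 2012). Such a point is within $\sqrt k/2\le\rho$ of $\mathbb Z^m$.

\- - -

## APPENDIX 3

PROOF OF REMARK 1: The lower bound persists, because zero errors are admissible. It also holds for any fixed law of the errors, since a procedure with exact observations can simulate them.

For the upper bound put $D=2R\sqrt m$ and $\kappa=1/(4D+4)$. In Algorithm 2, let $y$ be an estimate of $g(x)$, and stop when $\|y\|\le\rho+\frac12$. Leave the update of $V$ unchanged.

Suppose that $\|y-g(x)\|\le\kappa$ at every step. On stopping, the residual is at most $\rho+1$. At any other step, /7/ and $\|x-\theta^*\|\le D$ give
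$$\langle y,x-\theta^*\rangle-\rho\|y\|\ge\|y\|(\|y\|-\rho-2\kappa)-\kappa D>\tfrac12(\tfrac12-2\kappa)-\kappa D=0.$$
So $\theta^*$ is retained. The set $V$ shrinks as before, and the number of steps is at most the right side of /6/, which we call $n_0$. We terminate with an arbitrary lattice point if this number is exceeded or if $V$ becomes empty.

We obtain $y$ by the median of means (Nemirovski and Yudin, 1983). Take an odd number $k\ge8\ln(2mn_0)$ of groups, each consisting of $1+\lceil4ms^2/\kappa^2\rceil$ fresh observations at $x$. Let $y$ be the coordinatewise median of the group means.

By Chebyshev's inequality, a coordinate of a group mean errs by more than $\kappa/\sqrt m$ with probability at most $\frac14$. By Hoeffding's inequality, the median does so with probability at most $e^{-k/8}$. Hence all steps are accurate with probability at least $\frac12$.

Since $N(m,\rho)\le2^m$, the number of observations per step can be taken polynomial in $m$, $R$ and $s$. Neither this factor nor the additive loss of 1 in the residual affects /8/.

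\- - -

## REFERENCES

[1] Adiprasito, K., Bárány, I., Mustafa, N.H., Terpai, T. (2020). Theorems of Carathéodory, Helly, and Tverberg without dimension. Discrete Comput. Geom. 64, 233–258.

[2] Alon, N., Kleitman, D.J. (1992). Piercing convex sets and the Hadwiger–Debrunner (p,q)-problem. Adv. Math. 96, 103–112.

[3] Amenta, N., De Loera, J.A., Soberón, P. (2015). Helly's theorem: new variations and applications. arXiv:1508.07606.

[4] Averkov, G., Weismantel, R. (2012). Transversal numbers over subsets of linear spaces. Adv. Geom. 12, 19–28.

[5] Barvinok, A. (2014). Thrifty approximations of convex bodies by polytopes. Int. Math. Res. Not. 2014, 4341–4356.

[6] Basu, A., Jiang, H., Kerger, P., Molinaro, M. (2023). Information complexity of mixed-integer convex optimization. arXiv:2308.11153.

[7] Basu, A., Oertel, T. (2017). Centerpoints: a link between optimization and convex geometry. SIAM J. Optim. 27, 866–889.

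[8] Charamza, P. (1989). Non-standard stochastic approximation scheme. IIASA Working Paper WP-89-023.

[9] Cheng, H., Zheng, Y., Molinaro, M., Basu, A. (2026). Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239.

[10] Doignon, J.-P. (1973). Convexity in cristallographical lattices. J. Geom. 3, 71–85.

[11] Dupač, V. (1987). Quasi-isotonic regression and stochastic approximation. Metrika 34, 117–123.

[12] Dupač, V., Herkenrath, U. (1984). On integer stochastic approximation. Aplikace matematiky 29, 372–383.

[13] El Alaoui, A., Montanari, A. (2022). An information-theoretic view of stochastic localization. IEEE Trans. Inform. Theory 68, 7423–7426.

[14] Haussler, D., Welzl, E. (1987). ε-nets and simplex range queries. Discrete Comput. Geom. 2, 127–151.

[15] Hoffman, A.J. (1979). Binding constraints and Helly numbers. Ann. New York Acad. Sci. 319, 284–288.

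[16] Jiang, H. (2021). Minimizing convex functions with integral minimizers. Proc. ACM–SIAM Symposium on Discrete Algorithms.

[17] John, F. (1948). Extremum problems with inequalities as subsidiary conditions. Studies and Essays Presented to R. Courant, Interscience, 187–204.

[18] Korpelevich, G.M. (1976). The extragradient method for finding saddle points and other problems. Ekonomika i Mat. Metody 12, 747–756.

[19] Mukerjee, H.G. (1981). A stochastic approximation by observations on a discrete lattice using isotonic regression. Ann. Statist. 9, 1020–1025.

[20] Nemirovski, A.S., Yudin, D.B. (1983). Problem Complexity and Method Efficiency in Optimization. Wiley.

[21] Nesterov, Yu. (2004). Introductory Lectures on Convex Optimization. Kluwer.

[22] Solodov, M.V., Svaiter, B.F. (1999). A new projection method for variational inequality problems. SIAM J. Control Optim. 37, 765–776.
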